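\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\SiLU}{SiLU}
\DeclareMathOperator{\Att}{Att}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\arsinh}{arsinh}

\title{The Precision Needed to Extract a SwiGLU Transformer Block\\ in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zheng, Chen, and Dong extract random Transformer blocks from last-token outputs in formats as narrow as BF16. We ask how much precision is needed when the attack must work for every block and be accurate on every input. We use their dual pre-RMSNorm residual block with a bias-free SwiGLU feed-forward network (FFN), token dimension $d$, and $H$ heads. The weights, the FFN width $m\ge d$, and the inverse normalization constants are polynomially bounded. The attack must output a program, not necessarily weights, with small inverse-polynomial error.

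For $H\le\sqrt{d/\log d}$, we prove that $\Theta(\sqrt{d\log d})$ bits are necessary and sufficient for polynomial-time extraction. At any precision $p$ between a constant multiple of $H\log d$ and $\sqrt{d\log d}$, the optimal number of queries is
\[
\exp\bigl(\Theta(d\log^2 d/p^2)\bigr).
\]
Both statements hold for additive output error $2^{-p}$, and for native floating-point execution with unbounded exponents and $p\ge5\log_2d$. For additive error and head width $d^{\Omega(1)}$, the threshold is $\Theta(\sqrt{d\log d}+H\log d)$ with no further restriction on $H$. The lower bounds are unconditional. The matching attack uses at most three tokens per query and needs no non-degeneracy assumption.
\end{abstract}

\noindent\textbf{Keywords:} Model extraction, Transformer, RMSNorm, SwiGLU, Finite precision, Query lower bounds

\section{Introduction}

An extraction attack tries to rebuild a neural network from its answers to chosen inputs. Since the work of Carlini et al.~\cite{CJM}, the cryptanalytic standard of success has been agreement with the target on all inputs. Zheng, Chen, and Dong~\cite{ZCD} adopt this goal for a complete Transformer block and give one pipeline for FP64, FP32, FP16, and BF16. On random targets, its holdout error stays near the rounding level as the dimension grows. This suggests that precision limits only the accuracy of the copy. We show that in the worst case it also decides whether efficient extraction is possible, and we locate the threshold up to a constant factor.

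\paragraph{Previous work.}
Bhattamishra et al.~\cite{BSHK} recover one Attention head from answers with additive error, under norm and margin conditions. Kim and Kim~\cite{KK} recover several heads from exact answers. Shi and Fu~\cite{SF} attack isolated gated FFNs. Zheng et al.~\cite{ZCD} decouple a full block by first recovering the sum of its value matrices. Subsequent attacks reach several layers, trained models, and discrete inputs under finite precision~\cite{Pythia1,Pythia2,GPT2}. The finite-precision evidence for full blocks is experimental. We know of no earlier lower bound on the precision that a block requires, and no guarantee that covers all blocks.

The closest theoretical results concern ridge functions $\varphi(xv^\top)$. Mayer, Ullrich, and Vyb\'iral~\cite{MUV} show that their uniform recovery on a ball is intractable in general, because a profile can be supported on a small cap. Zaitseva, Malykhin, and Ryutin~\cite{ZMR} recover one ridge function from $O(\log^2d)$-bit answers when its profile is analytic in a fixed neighborhood of $[-1,1]$. Liu~\cite{Liu} learns sums of Lipschitz ridge functions from $O(\log d)$-bit answers, using separated directions and queries outside the ball on which accuracy is required. Grohs and Tr\"odler~\cite{GT} prove finite-precision lower bounds for $\tanh$ networks by sharpening a bump through successive layers.

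\paragraph{Our setting and challenges.}
We keep the architecture and the last-token interface of~\cite{ZCD}. In its biased ReLU branch, one neuron with a large bias is supported on a small cap, so the cap argument rules out efficient worst-case extraction at any precision. The bias-free SwiGLU branch behaves differently. Its output is analytic, and its FFN has no bias to form a cap and no depth to sharpen a bump. A lower bound has to come from cancellation between neurons.

An upper bound faces three difficulties. Neurons and heads may nearly coincide, so they cannot be separated one at a time. The residual map need not be invertible. Finally, RMSNorm confines every FFN input to a ball of radius $\sqrt d$, however large the query. When this ball is scaled to radius one, a gate of unit norm has poles at distance $\pi/\sqrt d$ from the origin, so the analyticity assumption of~\cite{ZMR} fails. Table~\ref{tab} compares the settings.

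\begin{table}[t]
\centering\small
\caption{Precision for efficient recovery, with polynomially bounded parameters and inverse-polynomial error.}
\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
Target & Conditions & Precision & Reference\\
\midrule
One ridge function & fixed analytic neighborhood & $O(\log^2d)$ bits & \cite{ZMR}\\
Sum of ridge functions & separation, queries outside the ball & $O(\log d)$ bits & \cite{Liu}\\
Full block & random targets, experimental & BF16 to FP64 & \cite{ZCD}\\
\midrule
Full SwiGLU block & $H\le\sqrt{d/\log d}$ & $\Theta(\sqrt{d\log d})$ bits & this work\\
Full SwiGLU block & additive error, $d/H\ge d^{\Omega(1)}$ & $\Theta(\sqrt{d\log d}+H\log d)$ bits & this work\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach and contributions.}
All results concern the polynomially bounded blocks and the two $p$-bit oracles defined in Section~\ref{sec:threat}. Theorem~\ref{thm} collects them.

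\begin{itemize}
\item \textbf{Hidden neurons.}
We arrange $p+O(\log d)$ bias-free neurons so that they cancel to within $2^{-p}$ except near a secret direction. For $p\ge5\log_2d$, extraction then takes $\exp(\Omega(d\log^2d/p^2))$ queries. Under additive error, the neurons can be added to any block and change some output by at least one. Under native arithmetic, a scaled version changes some output by an inverse polynomial, while away from the secret direction the block returns its last token exactly.

\item \textbf{Hidden heads.}
The same cancellation works across softmax heads. Under additive error and for head width $d^{\Omega(1)}$, it forces every polynomial-time attack to use $\Omega(H\log d)$ bits.

\item \textbf{A matching attack.}
When $p$ is at least a constant multiple of $H\log d$, every block can be extracted in time $d^{O(1)}\exp(O(d\log^2d/p^2))$. The attack uses its precision to continue the FFN analytically beyond the RMSNorm ball. It then reconstructs the function from samples in the larger ball, without locating any neuron.
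\end{itemize}

The hard blocks have parallel gate vectors or parallel heads, so these results are consistent with the experiments of~\cite{ZCD}. They show how much precision any worst-case version of that attack must use.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:ffn} recovers the aggregate map and the FFN. Section~\ref{sec:att} recovers Attention and assembles the main theorem.

\section{Preliminaries}\label{sec:prelim}

Vectors are rows, $x[i]$ is a coordinate, and $e_i$ is a standard basis vector. Norms are Euclidean or operator norms unless marked, and $\log$ is the natural logarithm.

\subsection{The Block and Its Effective Parameters}

For $j=1,2$, gain-free RMSNorm and its inverse are
\[
\N_j(x)=\frac{x}{\sqrt{\epsilon_j+\|x\|^2/d}},
\qquad
\N_j^{-1}(u)=\frac{\sqrt{\epsilon_j}\,u}{\sqrt{1-\|u\|^2/d}} .
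\]
The map $\N_j$ is an $\epsilon_j^{-1/2}$-Lipschitz bijection from $\R^d$ onto $\B_d=\{u:\|u\|<\sqrt d\}$.

For a sequence $X=[x_1,\dots,x_\ell]$, let $U$ have rows $u_i=\N_1(x_i)$. Put $\varsigma(s)=1/(1+e^{-s})$ and $\SiLU(s)=s\varsigma(s)$. With the gains absorbed as in~\cite{ZCD}, the block computes
\begin{align*}
\Att(X)&=\sum_{h=1}^H\softmax(u_\ell S_hU^\top)\,UC_h, &
z(X)&=x_\ell+\Att(X),\\
\G(w)&=\sum_{j=1}^m\SiLU(wg_j^\top)\,(wb_j^\top)\,a_j, &
\F(X)&=\Psi(z(X)),
\end{align*}
where $\Psi(z)=z+\G(\N_2(z))$. The head width is $r=d/H$. In terms of the raw projections and the first gain matrix $D_1$, we have $S_h=D_1Q_hK_h^\top D_1/\sqrt r$ and $C_h=D_1V_hO_h$. The aggregate value map is $M=\sum_hC_h$.

\subsection{Threat Model and Extraction Goal}\label{sec:threat}

Fix a constant $\kappa\ge10$. The public architecture satisfies
\[
d\le m\le d^\kappa,\qquad d^{-\kappa}\le\epsilon_1,\epsilon_2\le1 .
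\]
A block is \emph{admissible} if its raw weights and positive gains have absolute value at most $d^\kappa$. Throughout, $d$ is sufficiently large in terms of $\kappa$, and $\poly$ denotes a known bound $d^{O(1)}$ whose exponent depends only on $\kappa$. Since $\SiLU$ is $2$-Lipschitz and $|\SiLU(s)|\le|s|$,
\begin{equation}\label{eq:reg}
\|\G(w)\|\le\poly\,\|w\|^2,\qquad
\|D\G(w)\|\le\poly\,\|w\|,\qquad
\operatorname{Lip}(\Psi)\le\poly .
\end{equation}

\paragraph{Extraction goal.}
Let $\eta=d^{-\kappa}$. A \emph{uniform extraction attack} is an adaptive randomized algorithm that outputs a program $\widehat\F$. For every admissible block, it must achieve
\[
\|\widehat\F(X)-\F(X)\|\le\eta\quad\text{for all sequences }X
\]
with probability at least $2/3$. Costs are maxima over targets and random choices. We ask for a program because heads or neurons of an admissible block can cancel exactly, leaving its weights undetermined.

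\paragraph{Finite-precision oracles.}
We use two models of $p$-bit answers. In each, an attack must succeed against every oracle that meets the description.
\begin{itemize}
\item \textbf{Tolerance oracle.} The answer is any vector within $2^{-p}$ of $\F(X)$, as in~\cite{BSHK}.
\item \textbf{Native oracle.} Weights, queries, and intermediate values are binary floating-point numbers with a $p$-bit significand and an unbounded exponent. We regard them as real numbers, so there is one zero. The raw computation graph is executed with rounding to nearest. Inner products and normalizing sums use any summation order, and softmax subtracts the largest score. Square roots, $\exp$, and $\SiLU$ have relative error $O(2^{-p})$. Here $\F$ is the exact map of the stored weights.
\end{itemize}
Consider a query of at most three tokens of polynomial norm. The computation has a constant number of stages, all values are polynomially bounded, and all divisors and arguments of square roots are at least $1/\poly$. Each stage is therefore $\poly$-Lipschitz. Standard rounding bounds~\cite{Higham} put the native answer within $\poly\cdot2^{-p}$ of $\F(X)$ once $p$ exceeds a suitable multiple of $\log d$. Our attack uses only this property. Its random vectors and offline values are kept to polynomially many bits, and that rounding is absorbed in the error terms.

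\subsection{Reaching Every Residual and Interpolating Noisy Values}

A one-token query has first residual $x+\N_1(x)M$. This map is onto for every $M$.

\begin{lemma}[Reaching a prescribed residual]\label{lem:onto}
For every $M$ and $z$ there is an $x$ with $x+\N_1(x)M=z$ and $\|x\|\le\|z\|+\sqrt d\,\|M\|$. For rational data, such an $x$ can be computed to $k$ bits in time polynomial in $k$ and the input length.
\end{lemma}

\begin{proof}
Consider the rational functions
\[
u(\rho)=z(\rho I+M)^{-1},\qquad \Phi(\rho)=\rho^2\bigl(1-\|u(\rho)\|^2/d\bigr),
\]
with removable singularities filled in. Then $\Phi$ is continuous from $[\sqrt{\epsilon_1},\infty)$ to $[-\infty,\infty)$, satisfies $\Phi(\sqrt{\epsilon_1})\le\epsilon_1$, and tends to $+\infty$. Hence $\Phi(\rho)=\epsilon_1$ at some $\rho$ that is not a pole of $u$.

Put $x=\rho u(\rho)$. Then $\epsilon_1+\|x\|^2/d=\rho^2$, so $\N_1(x)=u(\rho)$ and $x+\N_1(x)M=u(\rho)(\rho I+M)=z$. The norm bound follows from $\|\N_1(x)\|<\sqrt d$. Finally, $\rho$ is a root of an explicit univariate polynomial of degree $O(d)$, so real root isolation gives the algorithm.
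\end{proof}

\begin{lemma}[Noisy interpolation]\label{lem:interp}
Let $f$ be holomorphic with $|f|\le A$ on the open unit disc. Let $P$, of degree less than $n$, interpolate values within $\delta$ of $f$ at $\zeta_k=k/(5n)$, $1\le k\le n$. Then
\[
|P(\zeta)-f(\zeta)|\le30^n\delta+
\begin{cases}
A\zeta^n/(1-\zeta), & \zeta\in[1/5,1),\\
2A\cdot2^{-n}, & \zeta\in\mathbb C,\ |\zeta|\le1/5 .
\end{cases}
\]
\end{lemma}

\begin{proof}
For exact values, Hermite's remainder formula~\cite{ATAP} on circles of radius tending to one bounds the error by
\[
\frac{A}{1-|\zeta|}\prod_{k=1}^n\frac{|\zeta-\zeta_k|}{1-\zeta_k}.
\]
Each factor is at most $\zeta$ in the first case and at most $1/2$ in the second. In both cases $|\zeta-\zeta_k|\le1$, so the absolute values of the Lagrange polynomials sum to at most
\[
\sum_{k=1}^n\frac{(5n)^{n-1}}{(k-1)!\,(n-k)!}=10^{n-1}\frac{n^n}{n!}\le30^n. \qedhere
\]
\end{proof}

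\section{Hiding Neurons and Heads below the Output Precision}\label{sec:lower}

\subsection{Cancelling Neurons with Parallel Gates}

Let $n\ge2$ be even, let $\xi_1,\dots,\xi_n$ be the zeros of the Chebyshev polynomial $T_n$, and put $c_j=1/T_n'(\xi_j)$. From $T_n(\cos\theta)=\cos n\theta$ we get $|c_j|\le1/n$ and $1/n\le|\xi_j|\le1$. Define
\[
\psi_n(s)=(-1)^{n/2+1}\sum_{j=1}^n\frac{c_j}{\xi_j}\SiLU(\xi_js).
\]
All coefficients in this sum have absolute value at most one.

\begin{proposition}[Exact size of the cancellation]\label{prop:psi}
For real $s\ne0$,
\[
\psi_n(s)=2\sum_{k=1,3,5,\dots}\frac1{\cosh\bigl(n\arsinh(k\pi/|s|)\bigr)} .
\]
In particular,
\begin{equation}\label{eq:psi}
2e^{-\pi n/|s|}\le\psi_n(s)\le5\Bigl(\frac{|s|}{2\pi}\Bigr)^n .
\end{equation}
\end{proposition}

\begin{proof}
Integrate $s\varsigma(s\zeta)/T_n(\zeta)$ over the circles $|\zeta|=2\pi J/|s|$, $J=1,2,\dots$. On these circles $\varsigma(s\zeta)$ is bounded independently of $J$. Since $n\ge2$, the integrals tend to zero, and the residues sum to zero.

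The residue at $\xi_j$ is $(c_j/\xi_j)\SiLU(\xi_js)$. The other poles are $\mathrm ik\pi/s$ for odd integers $k$, with residues $1/T_n(\mathrm ik\pi/s)$. The identity follows from $T_n(\mathrm iy)=(-1)^{n/2}\cosh(n\arsinh y)$.

For $y>0$ we have $\frac12(2y)^n\le\cosh(n\arsinh y)\le e^{ny}$. The term $k=1$ gives the lower bound in~\eqref{eq:psi}. The upper bound uses $4\sum_{k\text{ odd}}k^{-n}\le\pi^2/2<5$.
\end{proof}

The two bounds differ in an essential way. The sum is exponentially small in $n$ for $|s|\le\pi$, but it is already at least $2/d$ at $|s|=\pi n/\log d$.

\paragraph{Choosing a secret direction.}
Let $v$ be uniform in $\{\pm d^{-1/2}\}^d$. For fixed $w\in\B_d$ and $R>0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoeff}
\Pr\bigl[|wv^\top|>R\bigr]\le2e^{-R^2/2}.
\end{equation}
We will attach to each input $X$ a finite list of \emph{probes} in $\B_d$ that does not depend on $v$. We say that $X$ \emph{misses} $v$ if $|wv^\top|\le R$ for each of its probes $w$. The next lemma is the usual cap argument~\cite{MUV}, in the form needed here.

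\begin{lemma}[Cost of finding the direction]\label{lem:cap}
Let $\F_0$ and $\F_v$ be admissible blocks with valid oracles, and let $\Delta\ge0$. Assume the following for every $v$.
\begin{enumerate}
\item If $X$ misses $v$, then $\|\F_v(X)-\F_0(X)\|\le\Delta$. If such an $X$ is queried, the two oracles give the same answer.
\item Some input $X_v$ with at most two probes has $\|\F_v(X_v)-\F_0(X_v)\|>\Delta+2\eta$.
\end{enumerate}
Then every uniform extraction attack uses at least $\frac13e^{R^2/2}-2$ probes.
\end{lemma}

\begin{proof}
Suppose the attack uses at most $Q$ probes. Fix its random choices, run it against the oracle of $\F_0$, and record its probes and its output $\widehat\F$. If $\widehat\F$ is uniformly $\eta$-accurate for some $\F_{v_0}$, fix one such $v_0$ and also record the probes of $X_{v_0}$.

Suppose all recorded probes satisfy $|wv^\top|\le R$. By induction on the queries, the run against $\F_v$ is identical and outputs $\widehat\F$. This output is not accurate for $\F_v$. Indeed, either no $v_0$ exists, or $\F_v$ and $\F_{v_0}$ differ by more than $2\eta$ at $X_{v_0}$. By~\eqref{eq:hoeff}, the success probability averaged over $v$ is at most $2(Q+2)e^{-R^2/2}$. It must be at least $2/3$.
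\end{proof}

\subsection{Hiding the Neurons behind RMSNorm}

Let $n$ be the least even integer with $n\ge p+2\log_2d$, and put $R=\sqrt d\log d/(2n)$. For a scale $\beta>0$, define
\[
\G_v(w)=\beta\,w[1]\,\psi_n(\pi\,wv^\top/R)\,e_1 .
\]
This is a bias-free SwiGLU network with $n$ neurons: $g_j=\pi\xi_jv/R$, $b_j=e_1$, and $a_j=\pm\beta(c_j/\xi_j)e_1$. Let $w_v=\sqrt d\,v/2$. Then $|w_v[1]|=1/2$, and~\eqref{eq:psi} gives
\begin{equation}\label{eq:needle}
\|\G_v(w_v)\|\ge\beta/d,
\qquad
\|\G_v(w)\|\le5\cdot2^{-n}\beta\,|w[1]|\quad\text{if }|wv^\top|\le R .
\end{equation}

\begin{proposition}[Lower bound from the FFN]\label{prop:lowffn}
Let $p\ge5\log_2d$. For either oracle, every uniform extraction attack makes at least
\[
\tfrac13\exp\bigl(d\log^2d/(32p^2)\bigr)-2
\]
queries, even with arbitrary sequence lengths and token norms.
\end{proposition}

\begin{proof}
Since $n\le2p$, it suffices to prove the bound $\frac13e^{R^2/2}-2$. We may assume $R\ge1$, as this bound is negative otherwise. Then $n\le d\le m$ and $\|g_j\|\le\pi$. We apply Lemma~\ref{lem:cap} with the single probe $w=\N_2(z(X))$.

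\emph{Tolerance oracle.}
Let $\F_0$ be any admissible block with $n$ unused neurons, and let its oracle answer exactly. Obtain $\F_v$ by adding $\G_v$ to its FFN, with $\beta=d$. Attention is unchanged, so the probe does not depend on $v$. If $X$ misses $v$, the outputs differ by at most $5d^{3/2}2^{-n}\le2^{-p}$. The oracle of $\F_v$ may therefore return $\F_0(X)$ on such inputs and $\F_v(X)$ on all others. Lemma~\ref{lem:onto} provides a one-token input with probe $w_v$, where the outputs differ by at least one. Take $\Delta=2^{-p}$.

\emph{Native oracle.}
Let $\F_0$ have zero weights and unit gains, so that $\F_0(X)=x_\ell$. Obtain $\F_v$ by inserting $\G_v$ with $\beta=\sqrt{\epsilon_2}\,d^{-3}$ and rounding its weights. In both blocks the computed first residual is exactly $x_\ell$.

Each computed coordinate of $w=\N_2(x_\ell)$ has relative error $O(d2^{-p})$. Since $\sum_i|g_j[i]w[i]|\le\pi\sqrt d$, each computed gate input has absolute error $O(d^{3/2}2^{-p})$. Each of the $n$ terms of the first output coordinate thus has size $O(\sqrt d)\,\beta|w[1]|$ and error $O(d^{3/2}2^{-p})\,\beta|w[1]|$. Adding zero terms is exact. Hence, in any summation order, the computed coordinate differs from that of $\G_v(w)$ by
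\begin{equation}\label{eq:fl}
O(d^{5/2}2^{-p})\,\beta\,|w[1]| .
\end{equation}
The same bound covers the effect of weight rounding on the exact map. All other FFN output coordinates are exactly zero.

Suppose $X$ misses $v$. By~\eqref{eq:needle}, \eqref{eq:fl}, and $|w[1]|\le|x_\ell[1]|/\sqrt{\epsilon_2}$, the computed FFN output has size
\[
O(d^{-1/2})\,2^{-p}\,|x_\ell[1]| .
\]
It is zero if $x_\ell[1]=0$. Otherwise, every other floating-point number is at distance at least $2^{-p}|x_\ell[1]|$ from $x_\ell[1]$. In both cases the second residual addition returns $x_\ell$ exactly, as it does for $\F_0$.

For the exact maps we may take $\Delta=O(\beta d^32^{-p})=O(\beta d^{-2})$. At $X_v=[\N_2^{-1}(w_v)]$ they differ by at least $(1-o(1))\beta/d$. Since $\beta/d\ge d^{-\kappa/2-4}\ge d\eta$, the second condition of Lemma~\ref{lem:cap} holds.
\end{proof}

The native case uses the linear factor of SwiGLU. It makes the rounding noise of the hidden neurons proportional to the residual coordinate that absorbs it, so setting that coordinate to zero exposes nothing.

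\paragraph{A numerical instance.}
The bounds~\eqref{eq:psi} and~\eqref{eq:hoeff} hold for every $d$. Take $d=256$, $n=56$, and $R=6$. The factor $\psi_n$ is below $7\cdot10^{-17}$ on inputs that miss $v$, and it exceeds $1.5\cdot10^{-9}$ as $w$ approaches $\sqrt d\,v$. Any $333{,}624$ inputs chosen independently of $v$, the largest SwiGLU budget in~\cite{ZCD}, all miss $v$ with probability above $0.98$.

\subsection{Hiding Attention Heads}

\begin{proposition}[Lower bound from Attention]\label{prop:lowatt}
Let $5\log_2d\le p\le\frac12(H-3)\log_2r$. For the tolerance oracle, every uniform extraction attack submits at least $\frac13\exp(\sqrt r/(16\pi))-2$ tokens in total.
\end{proposition}

\begin{proof}
We may assume $r\ge16$, as the bound is negative otherwise. Let $n$ be the largest even integer at most $H$, and put $R^2=\sqrt r/(8\pi)$ and $\lambda=4\pi n/d$. Let $\F_0(X)=x_\ell$. Let $\F_v$ have a zero FFN and $n$ nonzero heads
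\[
S_h=\lambda\xi_h\,v^\top v,\qquad C_h=c_h\,v^\top e_1 .
\]
These matrices have rank one, and the block is admissible. The probes of $X$ are its normalized tokens. Writing $y_i=u_iv^\top$, we have
\[
\F_v(X)-\F_0(X)=\sum_{h=1}^nc_h\varphi(\xi_h)\,e_1,
\qquad
\varphi(\zeta)=\frac{\sum_iy_i\,e^{\zeta\lambda y_\ell y_i}}{\sum_ie^{\zeta\lambda y_\ell y_i}} .
\]

Suppose $X$ misses $v$. For complex $|\zeta|\le\sqrt r$, every exponent has modulus at most $\sqrt r\lambda R^2\le1/2$. Every exponential is then within $0.65$ of one, so $\varphi$ is holomorphic and $|\varphi|\le5R$ on this disc. On its boundary, $|T_n(\zeta)|\ge2^{n-1}(\sqrt r-1)^n\ge r^{n/2}/2$. Therefore
\[
\Bigl|\sum_hc_h\varphi(\xi_h)\Bigr|
=\Bigl|\frac1{2\pi\mathrm i}\oint_{|\zeta|=\sqrt r}\frac{\varphi(\zeta)}{T_n(\zeta)}\,d\zeta\Bigr|
\le10R\,r^{(1-n)/2}\le r^{1-n/2}\le2^{-p},
\]
and both oracles may answer $x_\ell$.

Now take two tokens with $u_1=0$ and $u_2=\sqrt d\,v/2$. Then $\varphi(\zeta)=\frac12\sqrt d\,\varsigma(\pi n\zeta)$, so the outputs differ by
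\[
\frac{\sqrt d}{2\pi n}\,\psi_n(\pi n)\ge\frac{\sqrt d}{e\pi n}\ge\frac1{9\sqrt d}>2^{-p}+2\eta .
\]
Lemma~\ref{lem:cap} completes the proof.
\end{proof}

\section{Recovering the Aggregate Map and the SwiGLU FFN}\label{sec:ffn}

We now construct the attack. Assume $p\ge CH\log d$, where the constant $C$ is chosen after all other constants. We may also assume $p\le d^2$, by ignoring any further bits.

\subsection{Obtaining Sublayer Observations}

We follow the order of~\cite{ZCD}: first $M$, then the FFN, then Attention. Lemma~\ref{lem:onto} lets us prescribe the FFN input. We invert $\Psi$ only near the origin, where this is possible for every admissible block.

\begin{proposition}[Decoupling an arbitrary block]\label{prop:decouple}
There is a known $\rho_0=1/\poly$ with the following property. After $d$ initial queries, each of the values
\begin{enumerate}
\item $\G(w)$, for $\|w\|\le\sqrt d/2$, and
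\item $\Att(X)$, for $X$ of length at most three with all $\|u_i\|\le3\rho_0$,
\end{enumerate}
can be computed within $2^{-p/3}$ in polynomial time. All queried tokens have norm at most $\sqrt d\,(\|M\|+2)$.
\end{proposition}

\begin{proof}
Put $\tau=2^{-p/2}$ and query $x=\N_1^{-1}(\tau e_i)$ for each $i$. By~\eqref{eq:reg}, the answer minus $x$ is within $\poly\cdot\tau^2$ of $\tau e_iM$. This gives $\widehat M$ with $\|\widehat M-M\|\le\poly\cdot\tau$.

For the first claim, $z=\N_2^{-1}(w)$ has norm at most $\sqrt d$. Apply Lemma~\ref{lem:onto} to $\widehat M$ and $z$, and query the resulting token. Its true first residual is within $\poly\cdot\tau$ of $z$. By~\eqref{eq:reg}, the answer minus $z$ is within $\poly\cdot\tau$ of $\G(w)$.

For the second claim, \eqref{eq:reg} gives a radius $\rho_1=1/\poly$ such that, on $\|z\|\le4\rho_1$, the map $\G\circ\N_2$ is $\frac12$-Lipschitz and $\|\N_2(z)\|\le\sqrt d/2$. Choose $\rho_0\le1$ so that $\|z(X)\|\le\rho_1$ for the stated inputs. Let $y$ be the answer to $X$. Starting from zero, iterate
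\[
z\leftarrow y-\G(\N_2(z)),
\]
evaluating $\G$ by the first claim. Each step at least halves the distance to $z(X)$ and then adds at most $\poly\cdot\tau$. The iterates therefore stay in the ball, and after $p$ steps the distance is at most $\poly\cdot\tau$. Subtract $x_\ell$. For large $C$, we have $\poly\cdot\tau\le2^{-p/3}$.
\end{proof}

\subsection{Evaluating the FFN outside the RMSNorm Ball}

Fix an output coordinate $o$ and put $f(y)=\G(\sqrt d\,y)[o]$. We can evaluate $f$ for $\|y\|\le1/2$, and we need it uniformly for $\|y\|\le1$. By Section~\ref{sec:lower}, random points of the unit ball can miss a feature of $f$. We therefore extrapolate along rays, as in~\cite{ZMR}. Since the gates have no biases, all poles along a ray lie on the imaginary axis. This makes the cost in bits linear in the radius.

\begin{proposition}[Trading bits for radius]\label{prop:ray}
For each constant $\nu$ there is a constant $C_\nu$ with the following property. If $1\le K\le d$ and $p\ge C_\nu K\log d$, then $f(y)$ can be computed within $d^{-\nu}$ in polynomial time for every $\|y\|\le K$.
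\end{proposition}

\begin{proof}
For a unit vector $y_0$, we can write
\[
\phi(t):=\frac{f(ty_0)}{t^2}=\sum_{j=1}^m\mu_j\lambda_j\varsigma(\lambda_jt)
\]
with real $\lambda_j,\mu_j$ of size at most $\poly$. For real $\lambda\ne0$ and $\operatorname{Re}t\ge1/8$, we have $|1+e^{-\lambda t}|\ge1-e^{-|\lambda|/8}$, and hence $|\lambda\varsigma(\lambda t)|\le|\lambda|+8$. Thus $\phi$ is holomorphic and bounded by $\poly$ on this half-plane.

The substitution $t=1/(4(1-\zeta))$ maps the unit disc onto $\operatorname{Re}t>1/8$. It sends the nodes of Lemma~\ref{lem:interp} into $[1/4,5/16]$, where Proposition~\ref{prop:decouple} gives $\phi$ within $16\cdot2^{-p/3}$. A target $t\in[1/2,K]$ corresponds to $1/2\le\zeta\le1-1/(4K)$. With $n$ nodes, the error in $f(ty_0)$ is at most
\[
\poly\cdot\bigl(e^{-n/(4K)}+30^n2^{-p/3}\bigr).
\]
Take $n$ to be a sufficiently large multiple of $K\log d$, and then choose $C_\nu$. Points with $\|y\|\le1/2$ are evaluated directly.
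\end{proof}

\subsection{Recovering the FFN without Separating Its Neurons}

\paragraph{Controlling every point by random samples.}
A space of functions is \emph{translation invariant} if it contains $\phi(\cdot+y)$ whenever it contains $\phi$. Borwein and Erd\'elyi~\cite{BE} bound point values by integrals in such spaces. We need the following sampled Gaussian version.

\begin{lemma}[Sampling a translation-invariant space]\label{lem:norm}
Let $V$ be a translation-invariant space of real polynomials in at most $d$ variables, with $\dim V\le N$, and let $\sigma>0$. Draw $y_1,\dots,y_L$ independently from the centered Gaussian with covariance $\sigma^2I$, for a suitable $L=(Nd)^{O(1)}e^{2/\sigma^2}$. With probability at least $1-1/(100d)$,
\begin{equation}\label{eq:norming}
|\phi(w)|\le N\max_{k}|\phi(y_k)|
\qquad\text{for all }\phi\in V\text{ and }\|w\|\le1 .
\end{equation}
In that case, for each $\|w\|\le1$ there is a $c\in\R^L$ with $\|c\|_1\le N$ and $\phi(w)=\sum_kc[k]\phi(y_k)$ for all $\phi\in V$.
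\end{lemma}

\begin{proof}
Let $\gamma_w$ be the Gaussian with mean $w$ and covariance $\sigma^2I$. Fix $\phi\in V$ and $\|w\|\le1$, and put $E=\{y:|\phi(y)|\ge|\phi(w)|/N\}$.

For any points $x_0,\dots,x_N$, consider the matrix $\bigl(\phi(w+x_k-x_l)\bigr)_{0\le k,l\le N}$. Its columns evaluate $N+1$ members of $V$ at the same points, so it is singular. Its diagonal entries equal $\phi(w)$. A singular matrix is not strictly diagonally dominant, so $w+x_k-x_l\in E$ for some $k\ne l$.

Choose the $x_k$ to be independent Gaussians with covariance $\sigma^2I/2$. A union bound gives $\gamma_w(E)\ge1/(2N^2)$. The density of $\gamma_w$ relative to $\gamma_0$ has second moment $e^{\|w\|^2/\sigma^2}$. By Cauchy--Schwarz,
\[
\gamma_0(E)\ge\alpha:=e^{-1/\sigma^2}/(4N^4).
\]

Each set $E$ has the form $\{\phi^2-t\ge0\}$. The functions $\phi^2-t$ lie in a vector space of dimension at most $N^2+1$, so these sets have VC dimension at most $N^2+1$. For a class of VC dimension $D$, the $\varepsilon$-net theorem~\cite{HW,BEHW} states that $O(\alpha^{-1}(D\log\alpha^{-1}+\log\omega^{-1}))$ independent samples meet every member of measure at least $\alpha$, except with probability $\omega$. This proves~\eqref{eq:norming}.

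Finally, \eqref{eq:norming} says that $(\phi(y_k))_k\mapsto\phi(w)$ is a well-defined functional of norm at most $N$ on a subspace of $(\R^L,\|\cdot\|_\infty)$. A Hahn--Banach extension gives $c$.
\end{proof}

\paragraph{Evaluating through a linear program.}
The FFN is close to a member of such a space, but the space depends on the unknown weights. We avoid finding it by expressing each prefix of the input through sampled prefixes and testing the result on sampled suffixes. This adapts the approach of Golowich, Liu, and Shetty~\cite{GLS} to low-rank sequence models. Lemma~\ref{lem:norm} makes the guarantee uniform in the input.

\begin{proposition}[Trading radius for queries]\label{prop:learn}
There is a constant $\nu$ with the following property. Let $16\le K\le4\sqrt d$, and suppose each coordinate of $\G(\sqrt d\,y)$ can be evaluated within $d^{-\nu}$ for $\|y\|\le K$. Then one can construct a program $\widehat\G$ that, with probability at least $0.9$, is within $\eta/2$ of $\G$ throughout $\B_d$. Construction and evaluation take time $\poly\cdot e^{O(d/K^2)}$.
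\end{proposition}

\begin{proof}
\emph{Polynomial approximation.}
Put $\delta=2d^{-\nu}$. On the strip $|\operatorname{Im}t|\le\pi/2$, $\SiLU$ is holomorphic and $|\SiLU(t)|\le|t|$. By Bernstein's theorem~\cite{ATAP}, for $A\ge2$ it is within $\delta'$ of a polynomial of degree $O(A\log(A/\delta'))$ on $[-A,A]$. Substitute such a polynomial in every neuron. With degree $D=\poly\cdot\log(1/\delta)$, this gives an $f_*$ within $\delta/2$ of $f$ on $\|y\|\le d$. For every output coordinate, $f_*$ belongs to
\[
V=\operatorname{span}\bigl\{(yg_j^\top)^k,\ (yg_j^\top)^k(yb_j^\top):1\le j\le m,\ 0\le k\le D\bigr\}.
\]
This space is translation invariant, with dimension at most $N=2m(D+1)$. Since $N$ grows only logarithmically in $1/\delta$, we can fix $\nu$ so that $7dN^2\delta\le\eta/(2d)$.

\emph{Sampling.}
Write $y^{\le i}$, $y^{<i}$, and $y^{>i}$ for the indicated groups of coordinates. Let $V_{\le i}=\{\phi(\cdot,0):\phi\in V\}$ and $V_{>i}=\{\phi(0,\cdot):\phi\in V\}$ be the restrictions to the first $i$ and the last $d-i$ coordinates. Both are translation invariant of dimension at most $N$. They contain the corresponding sections of $f_*$ with the other coordinates fixed at any values.

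Put $\sigma=K/(4\sqrt d)$ and draw $L=\poly\cdot e^{32d/K^2}$ Gaussian points $y_k\in\R^d$. With probability at least $0.98$, their prefixes and suffixes satisfy Lemma~\ref{lem:norm} for all these spaces. Each point has norm above $2\sigma\sqrt d=K/2$ with probability at most $e^{-d/2}$, while $L\le\poly\cdot e^{d/8}$. So with probability at least $0.9$ we also have $\|y_k\|\le K/2$ for all $k$.

Let $\Sigma\subset[-1,1]$ be a grid containing zero, of polynomial size, so fine that rounding coordinates toward zero changes $f$ by at most $\delta$ on the unit ball. Store approximate values $\tilde f$ at the points
\[
(y_k^{<i},s,y_l^{>i})\quad\text{and}\quad(y_k^{\le i},y_l^{>i}),
\qquad 1\le i\le d,\quad 1\le k,l\le L,\quad s\in\Sigma .
\]
Their squared norms are at most $K^2/2+1\le K^2$, so $|\tilde f-f_*|\le\delta$ at all of them.

\emph{Evaluation.}
Round the input to $w\in\Sigma^d$, which keeps $\|w\|\le1$. Put $c_0=e_1\in\R^L$. By linear programming, find $c_1,\dots,c_d\in\R^L$ with $\|c_i\|_1\le N$ and
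\begin{equation}\label{eq:lp}
\Bigl|\sum_kc_{i-1}[k]\,\tilde f(y_k^{<i},w[i],y_l^{>i})-\sum_kc_i[k]\,\tilde f(y_k^{\le i},y_l^{>i})\Bigr|\le2N\delta
\end{equation}
for all $i$ and $l$. Return $\sum_kc_d[k]\tilde f(y_k)$.

The program is feasible. Let $c_i$ represent evaluation at $w^{\le i}$ on $V_{\le i}$, as in Lemma~\ref{lem:norm}. With $f_*$ in place of $\tilde f$, both sums in~\eqref{eq:lp} equal $f_*(w^{\le i},y_l^{>i})$. Passing to $\tilde f$ changes each by at most $N\delta$.

Conversely, take any feasible solution and define
\[
\phi_i(y)=\sum_kc_{i-1}[k]\,f_*(y_k^{<i},w[i],y)-\sum_kc_i[k]\,f_*(y_k^{\le i},y).
\]
This function lies in $V_{>i}$ and has absolute value at most $4N\delta$ at every sampled suffix. By~\eqref{eq:norming}, $|\phi_i(w^{>i})|\le4N^2\delta$. The sum over $i$ telescopes:
\[
\sum_{i=1}^d\phi_i(w^{>i})=f_*(w)-\sum_kc_d[k]\,f_*(y_k).
\]
Including approximation and input rounding, the error in each output coordinate is at most $4dN^2\delta+N\delta+2\delta\le\eta/(2d)$.
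\end{proof}

If the FFN could be queried directly on a ball of radius $4d$, then $K=4\sqrt d$ would give polynomial time from $O(\log d)$-bit answers. The $\sqrt{d\log d}$ threshold is therefore caused by the normalization in front of the FFN.

\section{Recovering Multi-Head Attention and the Complete Block}\label{sec:att}

\subsection{Obtaining Score Moments from Three-Token Queries}

Decrease $\rho_0$, if necessary, so that $S_h'=\rho_0^2S_h$ has norm at most $1/4$ for every admissible block. For $\|q\|,\|w\|\le2$, put
\[
t_h=t_h(q,w)=qS_h'w^\top\in[-1,1].
\]
Repeated tokens are also used in~\cite{KK}. Here one repetition removes the symmetry of the logistic function, so that no Taylor coefficient vanishes.

\begin{proposition}[Score moments]\label{prop:moments}
For $0\le k<2H$, the vector $\sum_ht_h^k\,wC_h$ can be computed within $d^{O(H)}2^{-p/20}$ in polynomial time.
\end{proposition}

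\begin{proof}
Use the normalized sequence $[\rho_0(q+\zeta w),\rho_0q,\rho_0q]$. Head $h$ gives the first token weight $\chi(\zeta t_h)$, where $\chi(s)=e^s/(2+e^s)$. The Attention output is
\[
\rho_0\,qM+\rho_0\zeta\sum_h\chi(\zeta t_h)\,wC_h .
\]
This is holomorphic and bounded by $\poly$ for $|\zeta|<1$. Proposition~\ref{prop:decouple} evaluates it on $[0,1/5]$. Lemma~\ref{lem:interp} with $n=\lfloor p/20\rfloor$ gives a polynomial within $\poly\cdot2^{-p/20}$ of it on $|\zeta|=1/5$. By Cauchy's estimate, we obtain the coefficient of $\zeta^{k+1}$ within $5^{k+1}\poly\cdot2^{-p/20}$. That coefficient is
\[
\rho_0\,\frac{\chi^{(k)}(0)}{k!}\sum_ht_h^k\,wC_h .
\]

It remains to show that $|\chi^{(k)}(0)|\ge3^{-k-1}$. We have $\chi(0)=1/3$. For $k\ge1$, differentiation gives $\chi^{(k)}(s)=2E_k(e^s)/(2+e^s)^{k+1}$, where
\[
E_1(y)=y,\qquad E_{k+1}(y)=y\bigl((2+y)E_k'(y)-(k+1)E_k(y)\bigr).
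\]
By induction, $E_k$ has integer coefficients and $E_k\equiv y^k\pmod 2$. Thus $E_k(1)$ is odd, which proves the bound.
\end{proof}

\subsection{Summing the Heads in a Score Interval}

Individual scores cannot be computed stably when they nearly coincide. The following form of Prony's method computes their combined contribution. It needs a gap only at the ends of an interval.

\begin{lemma}[Interval sums]\label{lem:window}
Let $t_1,\dots,t_H\in[-1,1]$ and $\alpha_1,\dots,\alpha_H\in\R$. Suppose $\sum_h\alpha_ht_h^k$ is known within $\delta$ for $0\le k<2H$. Let $J\subset[-2,2]$ be an interval whose endpoints are at distance at least $\tau\in(0,1]$ from every $t_h$. Then $\sum_{t_h\in J}\alpha_h$ and $\sum_{t_h\in J}\alpha_ht_h$ can be computed within $O(H/\tau)^{2H}\delta$, in time polynomial in $H$, $1/\tau$, $\log(1/\delta)$, and the input length.
\end{lemma}

\begin{proof}
For a polynomial $P$, write $\mu(P)=\sum_h\alpha_hP(t_h)$, and let $\tilde\mu(P)$ be its estimate from the given moments. Let $\|P\|_1$ be the sum of the absolute values of its coefficients. By linear programming, find a monic $P$ of degree $H$ with
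\[
\|P\|_1\le2^H,\qquad|\tilde\mu(t^jP)|\le2^H\delta\quad(0\le j<H).
\]
The polynomial $P_*(t)=\prod_h(t-t_h)$ is feasible, and every solution has $|\mu(t^jP)|\le2^{H+1}\delta$.

Choose a circle centered at the midpoint of $J$, with radius in $[|J|/2,|J|/2+\tau/2]$, at distance at least $\tau/(8H)$ from all roots of $P$. The excluded radii have total length at most $\tau/4$, so such a circle can be found from approximate roots. It lies in $|\zeta|\le3$, stays at distance at least $\tau/2$ from every $t_h$, and encloses exactly those in $J$.

Put $P[\zeta,t]=(P(\zeta)-P(t))/(\zeta-t)$, and define $P_*[\zeta,t]$ likewise. Then
\[
\frac1{\zeta-t}=\frac{P[\zeta,t]}{P(\zeta)}+\frac{P(t)}{P(\zeta)(\zeta-t)},
\qquad
\frac1{\zeta-t_h}=\frac{P_*[\zeta,t_h]}{P_*(\zeta)} .
\]
Consequently,
\[
\sum_h\frac{\alpha_h}{\zeta-t_h}
=\frac{\mu(P[\zeta,\cdot])}{P(\zeta)}+\frac{\mu\bigl(P\cdot P_*[\zeta,\cdot]\bigr)}{P(\zeta)P_*(\zeta)} .
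\]
On the circle, $P[\zeta,\cdot]$ and $P_*[\zeta,\cdot]$ have degree less than $H$ and coefficient norm at most $6^H$. Also $|P(\zeta)|$ and $|P_*(\zeta)|$ are at least $(\tau/(8H))^H$. Hence the left side is within $O(H/\tau)^{2H}\delta$ of the known function $\tilde\mu(P[\zeta,\cdot])/P(\zeta)$.

Integrating against $d\zeta/(2\pi\mathrm i)$ and $\zeta\,d\zeta/(2\pi\mathrm i)$ gives the two sums. The known function is holomorphic in an annulus of width $\Omega(\tau/H)$ around the circle. The trapezoidal rule therefore converges geometrically and needs only polynomially many nodes.
\end{proof}

\subsection{Recovering the Attention Map}

\begin{proposition}[Uniform Attention recovery]\label{prop:att}
For each constant $\nu$, if $C$ is sufficiently large, one can find in polynomial time at most $H$ pairs of score and value matrices with the following property. With probability $1-o(1)$, their Attention map is within $d^{-\nu}$ of $\Att$ on all sequences.
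\end{proposition}

\begin{proof}
Let $\theta$ be an inverse power of $d$, to be fixed at the end. The factors written $\poly$ below do not depend on it.

\emph{Grouping the heads.}
Draw independent uniform unit vectors $q_0,w_0$. For a fixed unit vector $a$, we have $\Pr[|q_0a^\top|\le s]\le s\sqrt d$. For each nonzero difference $Y=S_g'-S_h'$, apply this with $s=d^{-3}$, first to $q_0$ and a leading left singular vector of $Y$, and then to $w_0$ and the direction of $q_0Y$. With probability $1-o(1)$,
\begin{equation}\label{eq:sep}
\|S_g'-S_h'\|\le d^6\,|t_g(q_0,w_0)-t_h(q_0,w_0)|\qquad\text{for all }g,h .
\end{equation}

Partition $\R$ into intervals of length $\theta^2$ with a uniform random offset, and put $\tau=\theta^2/d^2$. With probability at least $1-4/d$, every $t_h(q_0,w_0)$ is at distance at least $2\tau$ from all endpoints. Let $I_J$ be the set of heads with $t_h(q_0,w_0)\in J$. If $\|q-q_0\|,\|w-w_0\|\le\tau$, each score moves by at most $\tau$. It stays in its interval, at distance at least $\tau$ from the endpoints.

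\emph{Measuring each group.}
For each interval $J$ meeting $[-1,1]$, define
\[
C_J=\sum_{h\in I_J}C_h,\qquad W_J(q,w)=\sum_{h\in I_J}(qS_h'w^\top)\,wC_h .
\]
Apply Proposition~\ref{prop:moments} and Lemma~\ref{lem:window} to each output coordinate. On the above neighborhood of $(q_0,w_0)$, they evaluate $wC_J$ and $W_J(q,w)$ within $(d/\tau)^{O(H)}2^{-p/20}$. For large $C$, this is below any prescribed inverse power of $d$.

The two functions are homogeneous polynomials of degrees one and three in $(q,w)$. Their coefficients are determined by first and third finite differences with step $\tau/3$. We thus obtain $\widehat C_J$ and $\widehat W_J$ with error at most $\theta^2$ in every coefficient.

If $I_J$ is nonempty, fix a head $h_J\in I_J$. By~\eqref{eq:sep}, for $\|q\|,\|w\|\le3$,
\begin{equation}\label{eq:factor}
\bigl\|\widehat W_J(q,w)-(qS_{h_J}'w^\top)\,w\widehat C_J\bigr\|\le\poly\cdot\theta^2 .
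\end{equation}
Discard $J$ if all entries of $\widehat C_J$ have absolute value at most $\theta$. This discards every empty group, so at most $H$ groups remain.

For a remaining group, let $(j,k)$ index an entry of $\widehat C_J$ of largest absolute value. For $w=e_j$ and for each $w=2e_j+e_l$, we have $|(w\widehat C_J)[k]|>\theta$. By~\eqref{eq:factor}, the ratio $\widehat W_J(e_i,w)[k]/(w\widehat C_J)[k]$ is within $\poly\cdot\theta$ of $e_iS_{h_J}'w^\top$. Subtracting twice the first ratio from the second gives entry $(i,l)$ of $S'_{h_J}$. After division by $\rho_0^2$, we have a matrix $\widehat S_J$ with $\|\widehat S_J-S_{h_J}\|\le\poly\cdot\theta$. Output the pairs $(\widehat S_J,\widehat C_J)$.

\emph{Uniform error.}
For vectors of any length, $\|\softmax(s)-\softmax(s')\|_1\le2\|s-s'\|_\infty$. Replacing $S_h$ by $S$ therefore changes the output of head $h$ by at most $2d^{3/2}\|C_h\|\,\|S_h-S\|$, on every sequence.

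First replace each $S_h$, $h\in I_J$, by $S_{h_J}$. This merges the group into one head with value matrix $C_J$. A discarded group has $\|C_J\|\le2d\theta$, so it contributes at most $2d^{3/2}\theta$. Then replace each remaining pair by $(\widehat S_J,\widehat C_J)$. There are at most $H$ nonempty groups, so the total change is at most $\poly\cdot\theta$. Choose $\theta$ to make this at most $d^{-\nu}$.
\end{proof}

\subsection{End-to-End Query Complexity}

\begin{theorem}[Precision and query complexity]\label{thm}
For each $\kappa\ge10$ there is a constant $C$ such that the following hold for all large $d$ and every architecture of Section~\ref{sec:threat}.
\begin{enumerate}
\item For either oracle and $p\ge5\log_2d$, every uniform extraction attack makes at least $\frac13\exp(d\log^2d/(32p^2))-2$ queries.
\item For the tolerance oracle and $5\log_2d\le p\le\frac12(H-3)\log_2r$, every uniform extraction attack submits at least $\frac13\exp(\sqrt r/(16\pi))-2$ tokens.
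\item For either oracle and $p\ge CH\log d$, there is a uniform extraction attack whose query count and running time are at most
\[
d^C\exp\bigl(Cd\log^2d/p^2\bigr).
\]
Each query has at most three tokens, of norm at most $\sqrt d\,(\|M\|+2)$. The output program makes no queries and obeys the same time bound, up to a polynomial in the size of its input.
\end{enumerate}
\end{theorem}

\begin{proof}
The first two parts are Propositions~\ref{prop:lowffn} and~\ref{prop:lowatt}. For the third, take $\nu$ from Proposition~\ref{prop:learn} and put
\[
K=\min\Bigl\{\frac p{C_\nu\log d},\ 4\sqrt d\Bigr\}.
\]
For large $C$ we have $K\ge16$. Propositions~\ref{prop:ray} and~\ref{prop:learn} give $\widehat\G$ within the stated time, because $d/K^2=O(1+d\log^2d/p^2)$.

By Proposition~\ref{prop:att} and~\eqref{eq:reg}, we also obtain a map $\widehat{\Att}$ whose uniform error, multiplied by $\operatorname{Lip}(\Psi)$, is at most $\eta/2$. Define
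\[
\hat z=x_\ell+\widehat{\Att}(X),\qquad\widehat\F(X)=\hat z+\widehat\G(\N_2(\hat z)).
\]
With probability at least $0.9-o(1)$, every $X$ satisfies
\[
\|\widehat\F(X)-\F(X)\|\le\sup_{\B_d}\|\widehat\G-\G\|+\|\Psi(\hat z)-\Psi(z(X))\|\le\eta .
\]
All queries are made through Proposition~\ref{prop:decouple}, which gives the bounds on length and norm.
\end{proof}

\begin{corollary}[The precision threshold]\label{cor}
In the setting of Theorem~\ref{thm}, the following hold.
\begin{enumerate}
\item For either oracle and $CH\log d\le p\le\sqrt{d\log d}$, the optimal query count is $\exp(\Theta(d\log^2d/p^2))$.
\item Let $H\le\sqrt{d/\log d}$. For either oracle, among precisions $p\ge5\log_2d$, polynomial-time uniform extraction requires $\Omega(\sqrt{d\log d})$ bits and is possible with $O(\sqrt{d\log d})$ bits.
\item Let $r\ge d^{c}$ for a constant $c>0$. For the tolerance oracle, polynomial-time uniform extraction requires $\Omega(\sqrt{d\log d}+H\log d)$ bits and is possible with $O(\sqrt{d\log d}+H\log d)$ bits.
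\end{enumerate}
The constants in the lower bounds may depend on $c$ and on the exponent of the running time.
\end{corollary}

\begin{proof}
In the first range, $d\log^2d/p^2\ge\log d$, so the factor $d^C$ is absorbed. For the other two claims, sufficiency is part~3 of the theorem. A polynomial-time attack submits at most $d^a$ tokens for some constant $a$, so part~1 forces $p=\Omega(\sqrt{d\log d})$.

An attack against all tolerance oracles remains valid when $p$ increases. In the last claim we may therefore assume $p\ge5\log_2d$. The token bound in part~2 is superpolynomial for $r\ge d^c$, which forces $p>\frac c2(H-3)\log_2d$. Combining the two lower bounds proves the claim.
\end{proof}

\section{Conclusion}

Random SwiGLU blocks have been extracted in BF16, but no polynomial-time attack can cover all admissible blocks with $o(\sqrt{d\log d})$ bits in the oracle models and precision ranges above. A few cancelling neurons hide a feature from typical inputs, and RMSNorm prevents the attacker from enlarging the FFN input to expose it. Additional bits substitute for larger inputs through analytic continuation. For $CH\log d\le p\le\sqrt{d\log d}$, the resulting attack matches the lower bound up to a constant in the exponent.

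\paragraph{Future work.}
Three questions remain. We give no upper bound for $p<CH\log d$. The lower bound from Attention is proved only for the tolerance oracle, and native rounding errors might reveal the hidden heads. Finally, our attack has large polynomial overhead and represents the FFN by a linear program. We do not know whether an efficient attack at the same precision can output a block of the original architecture.

\paragraph{Disclosure of generative AI use.}
This manuscript, including its proofs, was produced by a language model. It reports no experiments.

\end{document}
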